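\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}[1]{\mathcal{O}(#1)}
\newcommand{\XP}{\textnormal{\textsf{XP}}\xspace}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\DGWF}{$s$-\textnormal{\textsc{SDG-Welfare}}\xspace}
\newcommand{\DGIR}{$s$-\textnormal{\textsc{SDG-IR}}\xspace}
\newcommand{\DGNS}{$s$-\textnormal{\textsc{SDG-Nash}}\xspace}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\co}[1]{\overline{#1}}

\title{Maximizing Social Welfare in Score-Based Social Distance Games\\
of Bounded Treewidth: A Short Proof}
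\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a score-based social distance game, a fixed scoring vector determines how much
an agent values each member of its coalition, depending on their distance within
the coalition. Ganian, Hamm, Knop, Roy, Schierreich and Such\'y showed that an
outcome of maximum social welfare can be found in polynomial time on networks of
bounded treewidth, also when the outcome has to be individually rational or Nash
stable.

We give a short proof of this theorem. It rests on an exchange argument for walks
and on a single recurrence, which is the same for all three problems. The proof
needs no bound on the diameter of coalitions. It therefore also shows that welfare
can be maximized in polynomial time on networks of bounded treewidth for every
fixed \emph{open} scoring vector, a case which Ganian et al.\ left unresolved.
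\end{abstract}

\section{Introduction}

Social distance games (SDGs) describe coalition formation among agents who are
linked by a social network and who like to be close to the other members of their
coalition. They were introduced by Br\^anzei and Larson~\cite{BL11}, in whose model
the utility of an agent is its average inverse distance to those members. Later
work studied the Nash stable outcomes of this model~\cite{BFMO19}, welfare
maximization on trees~\cite{OHO19}, and a version in which inverse distances are
replaced by general scores~\cite{FKOV21}.

Ganian, Hamm, Knop, Roy, Schierreich and Such\'y~\cite{GHKRSS23a,GHKRSS23b} proposed
the \emph{score-based} model. Here the scores may be negative, they are summed
rather than averaged, and distances above a threshold $\delta$ are unacceptable.
Maximizing social welfare in this model is \NP-hard in general. Their main theorem
states that, for every fixed scoring vector, the problem is in \XP when
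parameterized by the treewidth $\tw$ of the network, and that this remains true if
the outcome must be individually rational or Nash stable.

The only proof of this theorem that we know of is the original one, which is
sketched in~\cite[Theorem~7]{GHKRSS23a} and presented
in~\cite[Section~4.2]{GHKRSS23b}. It is a dynamic program along a nice
tree-decomposition, and its length has two causes. First, a shortest path may use
agents that have not been processed yet. The records therefore contain guessed
paths, which must be kept consistent with a partition of the bag and a table of
distance vectors at introduce, forget and join nodes. Second, the utility of an
agent can change after the agent has been forgotten. The two stability notions
therefore require two successive extensions of the records, which follow
``critical'' forgotten agents and their utilities in past and active coalitions.

\smallskip
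\noindent\textbf{Contribution.}\quad
We prove the theorem for all three problems at once (Theorem~\ref{thm:main}), without
guessing paths and without storing the utility of any agent. The proof has three
steps.
\begin{enumerate}[itemsep=2pt]
\item We describe an outcome by the set of edges inside its coalitions. Welfare and
stability can then be evaluated \emph{edge by edge}: all we need to know at an edge
is how many agents lie at which distances from its two ends
(Lemma~\ref{lem:local}). A move to another coalition is captured by letting the
first step of a walk use any edge of the network.
\item Two edge sets on one side of a separator can be exchanged for each other if
they give the same counts of distances from the separator
(Lemma~\ref{lem:exchange}).
\item We index a table by these counts for \emph{both} sides of each separator. The
table satisfies one recurrence, equation~\eqref{eq:rec}, in which utilities and
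stability do not appear.
\end{enumerate}
The counts for each side are computed from the edges chosen on that side alone, so
there are no promised distances to verify. The counts for both sides are available
when an edge is evaluated, so the utilities of its ends are already final at that
point. This removes the two difficulties described above. The only external result
we use is that tree-decompositions can be computed.

The running time is $n^{2^{\Oh{\tw}}}$, which has the same form as the bound on the
number of records in~\cite{GHKRSS23a}; our hidden constant is
larger.\footnote{In~\cite{GHKRSS23b} the bound is written as $n^{\Oh{2^{\tw}}}$.
The records there contain a counter for each of the $2^{\Oh{\tw}}$ distance vectors,
so we quote the form given in~\cite{GHKRSS23a}.}
The same proof applies to \emph{open} scoring vectors, which give all large finite
distances the same finite score (Theorem~\ref{thm:open}). For these vectors, welfare
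maximization without a stability requirement on networks of bounded treewidth was
left unresolved in~\cite[Section~5]{GHKRSS23b}.

Two of our ingredients come from earlier work. Counting agents by their vectors of
distances to a separator is already central to the algorithm of Ganian et al. Tables
indexed by an inner and an outer equivalence class, and the shape of the recurrence,
are taken from the algorithms of Bui-Xuan, Telle and Vatshelle~\cite{BTV13} for
locally checkable vertex problems. Our contribution is the encoding and the
equivalence which make this scheme apply to SDGs. We also mention the \XP
meta-theorems for monadic second-order logic with cardinality
constraints~\cite{KKMT19,DGH23}. Their objectives are linear in the chosen sets,
whereas social welfare is a sum over pairs of agents, and we make no use of them.

\section{Preliminaries}

\paragraph{Social Distance Games.}
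A game is given by a simple undirected graph $G=(N,E)$ on $n$ \emph{agents}, called
the \emph{social network}, and a non-increasing \emph{scoring vector}
$s=(s_1,\dots,s_\delta)\in\Z^\delta$ with $\delta\ge1$. We put $s(\ell)=s_\ell$ for
$1\le\ell\le\delta$, and $s(\ell)=-\infty$ for $\ell>\delta$, including $\ell=\infty$.
The \emph{utility} of an agent $i$ in a \emph{coalition} $C\subseteq N$ with $i\in C$ is
\[
u(i,C)=\sum_{j\in C\setminus\{i\}} s(\dist_C(i,j)),
\]
where $\dist_C$ denotes distance in $G[C]$. An \emph{outcome} is a partition $\Pi$
of $N$ into coalitions, and $\Pi_i$ is the coalition containing $i$. The \emph{social
welfare} of $\Pi$ is $\SW(\Pi)=\sum_{i\in N}u(i,\Pi_i)$. The outcome is
\emph{individually rational} if $u(i,\Pi_i)\ge0$ for all $i\in N$. It is \emph{Nash
stable} if $u(i,\Pi_i)\ge u(i,C\cup\{i\})$ for all $i\in N$ and
$C\in\Pi\cup\{\emptyset\}$. Each fixed $s$ defines the following problem.

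\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\DGWF\\[3pt]
\begin{tabular}{ll}
Input: & A social network $G$ and an integer $b$.\\
Question: & Is there an outcome $\Pi$ with $\SW(\Pi)\ge b$?
\end{tabular}
\end{minipage}}
\end{center}

In \DGIR the outcome must in addition be individually rational, and in \DGNS it must
be Nash stable. We call an outcome \emph{feasible} if its coalitions induce connected
subgraphs and it meets the stability requirement, if any, of the problem at hand. A
disconnected coalition forces welfare $-\infty$, so it suffices to maximize welfare
over feasible outcomes. We assume $E\ne\emptyset$, since otherwise the partition
into singletons is the unique feasible outcome.

\paragraph{Parameterized Complexity.}
A problem with a parameter $k$ is in \XP if it can be solved in time $n^{f(k)}$ for a
computable function $f$.

\paragraph{Structural Parameters.}
A \emph{tree-decomposition} of $G$ is a tree whose nodes carry \emph{bags} of agents,
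such that each edge of $G$ is contained in a bag and the bags containing any given
agent form a non-empty subtree. Its width is the largest size of a bag minus one. The
\emph{treewidth} $\tw$ of $G$ is the smallest possible width.

For $A\subseteq E$, let $\co A=E\setminus A$ and let $V(A)$ be the set of ends of
edges in $A$. The \emph{boundary} of $A$ is $\partial A=V(A)\cap V(\co A)$; note that
$\partial A=\partial\co A$. A (rooted) \emph{branch-decomposition} is a rooted tree
whose leaves are the edges of $G$ and whose internal nodes have two children each. We
write $E_x$ for the set of leaves in the subtree rooted at a node $x$. The following
conversion is due to Robertson and Seymour~\cite{RS91}.

\begin{proposition}\label{prop:branch}
A branch-decomposition with $|\partial E_x|\le\tw+1$ for all nodes $x$ can be computed
in time $2^{\Oh{\tw^3}}\cdot n^{\Oh1}$.
\end{proposition}

\begin{proof}
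Bodlaender's algorithm~\cite{Bod96} finds a tree-decomposition of width $\tw$ in time
$2^{\Oh{\tw^3}}\cdot n$. Root it, attach each edge $e$ as a new leaf with bag $e$ to a
node whose bag contains $e$, and duplicate nodes with their bags until no node has
more than two children. An agent incident with an edge in the subtree of $x$ and with
an edge outside it lies in the bag of $x$. Finally, delete the subtrees that contain
no new leaf and bypass the nodes with one child.
\end{proof}

\section{Structural Properties of Edge Sets}\label{sec:structure}

For an outcome $\Pi$, let $E(\Pi)$ be the set of edges with both ends in the same
coalition. A feasible outcome is determined by this set, because its coalitions are
the components of $(N,E(\Pi))$. We will thus optimize over sets of edges, and we
begin by defining the information that we keep about such a set.

Let $F\subseteq E$ and $a\in\{0,1\}$. An \emph{$(F,a)$-walk} is a walk in $G$ all of
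whose edges belong to $F$, except that the first edge is arbitrary if $a=1$. The
\emph{capped length} of a walk with $\ell\ge0$ edges is $\min\{\ell,\delta+1\}$. Let
$d^a_F(i,j)$ be the least capped length of an $(F,a)$-walk from $i$ to $j$, or $\infty$
if there is no such walk. Informally, $d^0_F$ tells us who shares a coalition, and
$d^1_F(i,j)$ tells us how far $i$ would be from $j$ as a member of the coalition of $j$.

For $X\subseteq N$, the \emph{row} of an agent $j$ is the vector
$\bigl(d^0_F(i,j),\,d^1_F(i,j)\bigr)_{i\in X}$. The \emph{$X$-profile} of $F$ is the
multiset of the rows of all $n$ agents. It is computable in polynomial time by
breadth-first search from each $i\in X$; for $a=1$ we first add the edges incident with
$i$ to $F$. Each $d^a_F(i,j)$ takes one of $\delta+3$ values, so
\begin{equation}\label{eq:count}
\text{there are at most }(n+1)^{(\delta+3)^{2|X|}}\text{ different $X$-profiles.}
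\end{equation}
The row of an agent $i\in X$ can be recognized within the multiset: it is the only
row with $d^0_F(i,\cdot)=0$.

Our first lemma expresses both welfare and stability through the profiles of $F$ at
single edges $e$, viewed as sets of two agents.

\begin{lemma}\label{lem:local}
For each of the three problems there are polynomial-time computable functions
$c_e\colon 2^E\to\Z\cup\{-\infty\}$, $e\in E$, such that $c_e(F)$ depends only on the
$e$-profile of $F$ and
\[
\sum_{e\in E}c_e(F)=
\begin{cases}
\SW(\Pi) & \text{if $F=E(\Pi)$ for a feasible outcome $\Pi$,}\\
-\infty & \text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
For equal or adjacent agents $i$ and $h$, let
\[
U_F(i,h)=\sum_{j\ne i\,:\;d^0_F(h,j)<\infty}s\bigl(d^1_F(i,j)\bigr).
\]
At an edge $e=\{i,h\}$ we perform the following tests, for both orders of its ends:
\begin{enumerate}[label=(T\arabic*),leftmargin=4em,itemsep=0pt]
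\item $d^0_F(i,h)\in\{1,\infty\}$;
\item $U_F(i,i)\ge0$, only for \DGIR and \DGNS;
\item $U_F(i,i)\ge U_F(i,h)$, only for \DGNS.
\end{enumerate}
Assign every non-isolated agent of $G$ to one of its incident edges, independently of
$F$. Let $c_e(F)=-\infty$ if a test fails at $e$. Otherwise, let $c_e(F)$ be the sum of
$U_F(i,i)$ over the agents $i$ assigned to $e$. All of these quantities can be read off
the $e$-profile of $F$.

Let $\Pi$ be the partition of $N$ into the components of $(N,F)$. Test (T1) succeeds at
all edges exactly when every edge of $G$ within a component belongs to $F$, that is, when
$F=E(\Pi)$. Assume that this holds, as otherwise both sides of the claimed identity are
$-\infty$.

Let $i$ and $h$ be equal or adjacent, and let $j\in\Pi_h\setminus\{i\}$. An $(F,1)$-walk
from $i$ to $j$ stays in $\Pi_h$ from its second agent on. Conversely, a path from $i$
to $j$ in the connected graph $G[\Pi_h\cup\{i\}]$ never returns to $i$, and hence is an
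$(F,1)$-walk. Thus $d^1_F(i,j)=\min\{\dist_{\Pi_h\cup\{i\}}(i,j),\,\delta+1\}$. Since $s$ is
constant on the integers greater than $\delta$, we obtain
\[
U_F(i,h)=u(i,\Pi_h\cup\{i\}),\qquad\text{and in particular}\qquad U_F(i,i)=u(i,\Pi_i).
\]
Isolated agents have utility $0$, so (T2) succeeds at all edges exactly when $\Pi$ is
individually rational. Likewise, (T3) succeeds at all edges exactly when no agent gains
by joining the coalition of a neighbor. Moving to a non-empty coalition that contains
no neighbor gives utility $-\infty$. Hence all tests succeed exactly when $\Pi$ is
feasible, and in that case $\sum_e c_e(F)=\SW(\Pi)$.
\end{proof}

The second lemma says that two subsets of $A$ with the same profile at the boundary
cannot be told apart from outside $A$, whichever edges are chosen there.

\begin{lemma}\label{lem:exchange}
Let $A\subseteq E$, and let $F,F'\subseteq A$ have the same $\partial A$-profile. Then
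$F\cup K$ and $F'\cup K$ have the same $Y$-profile for all $K\subseteq\co A$ and
$Y\subseteq V(\co A)$.
\end{lemma}

\begin{proof}
Matching equal rows gives a permutation $\pi$ of $N$ such that
\begin{equation}\label{eq:pi}
d^a_F(i,j)=d^a_{F'}(i,\pi(j))\qquad\text{for all } i\in\partial A,\ j\in N,\ a\in\{0,1\}.
\end{equation}
An agent outside $V(A)$ has the same row for $F$ and $F'$: in both cases it can be
reached from $\partial A$ only if $a=1$, and only by a walk consisting of one edge. We may
therefore choose $\pi$ to fix all such agents. Taking $j=i$ in~\eqref{eq:pi} shows that
$\pi$ also fixes every agent of $\partial A$. Hence $\pi$ fixes every agent of $V(\co A)$.

Let $W$ be an $(F\cup K,a)$-walk from an agent $i\in V(\co A)$ to an agent $j$. Consider a
maximal non-empty run $Q$ of consecutive edges of $W$ that lie in $A$, leading from $h$
to $h'$. Either $Q$ begins $W$ or it follows an edge of $\co A$, so $h\in\partial A$. As
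$(F\cup K)\cap A=F$, the run $Q$ is an $(F,a')$-walk, where $a'=a$ if $Q$ begins $W$ and
$a'=0$ otherwise. By~\eqref{eq:pi}, there is an $(F',a')$-walk from $h$ to $\pi(h')$ whose
capped length is at most that of $Q$.

Replace every run by such a walk, and keep the edges of $W$ that lie in $\co A$. Since
$\pi$ fixes $i$ and the ends of the kept edges, the pieces form an $(F'\cup K,a)$-walk
from $i$ to $\pi(j)$. If $W$ has at most $\delta$ edges, then no run has become longer. If
$W$ has more edges, then its capped length was already the maximum $\delta+1$. In either
case the capped length has not increased, and so
\[
d^a_{F'\cup K}(i,\pi(j))\le d^a_{F\cup K}(i,j)
\qquad\text{for all } i\in V(\co A),\ j\in N,\ a\in\{0,1\}.
\]
Swapping $F$ with $F'$ and $\pi$ with $\pi^{-1}$ gives the reverse inequality. Thus $\pi$
matches the rows of the two $Y$-profiles.
\end{proof}

\section{Computing Optimal Outcomes}\label{sec:algo}

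It remains to maximize the sum in Lemma~\ref{lem:local} over all $F\subseteq E$. From
here on, the three problems need not be distinguished.

\begin{theorem}\label{thm:main}
Let $s$ be a fixed scoring vector. Then \DGWF, \DGIR and \DGNS can be solved in time
$n^{2^{\Oh{\tw}}}$, and a witnessing outcome can be found in the same time if one exists.
In particular, all three problems are in \XP with respect to treewidth.
\end{theorem}

\begin{proof}
For $A\subseteq E$, group the subsets of $A$ into \emph{$A$-classes} according to their
$\partial A$-profiles. Lemma~\ref{lem:exchange} has two consequences.
\begin{enumerate}[label=(\alph*)]
\item Let $A,B\subseteq E$ be disjoint, let $p$ be an $A$-class and $q$ a $B$-class. Then
all sets $F\cup K$ with $F\in p$ and $K\in q$ lie in one $(A\cup B)$-class, which we denote
by $p\oplus q$. Indeed, $Y=\partial(A\cup B)$ is contained in both $V(\co A)$ and
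$V(\co B)$, so the lemma lets us exchange first $F$ and then $K$.
\item Let $F\subseteq A$ and let $q$ be an $\co A$-class. Then the value
$c_A(F,q):=\sum_{e\in A}c_e(F\cup K)$ is the same for all $K\in q$. This follows by
applying the lemma to $\co A$ with $Y=e$, for each $e\in A$.
\end{enumerate}
Take the branch-decomposition of Proposition~\ref{prop:branch}. For a node $x$, an
$E_x$-class $p$ and an $\co{E_x}$-class $q$, define
\[
M_x[p,q]=\max_{F\in p}\;c_{E_x}(F,q).
\]
At the root we have $E_x=E$ and $\partial E_x=\emptyset$, so the table has a single entry,
equal to $\max_{F\subseteq E}\sum_{e\in E}c_e(F)$. By Lemma~\ref{lem:local}, the answer is
positive exactly when this entry is at least $b$.

\paragraph{Representatives.}
We first find one member of every $E_x$-class and of every $\co{E_x}$-class. Suppose that
we have such representatives for disjoint sets $A$ and $B$. By~(a), we obtain
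representatives for $A\cup B$ by forming all pairwise unions and keeping one for each
profile; this also tabulates $\oplus$. If $x$ has children $y$ and $z$, then
\[
E_x=E_y\cup E_z,\qquad \co{E_y}=E_z\cup\co{E_x},\qquad \co{E_z}=E_y\cup\co{E_x},
\]
and these unions are disjoint. We can thus treat the sets $E_x$ from the leaves up,
starting with single edges, and then the sets $\co{E_x}$ from the root down, starting
with the empty set.

\paragraph{Leaf Node.}
If $E_x=\{e\}$, we compute $M_x[p,q]$ from its definition, using the representative
of $q$ and the at most two sets $F\in p$.

\paragraph{Internal Node.}
Let $x$ have children $y$ and $z$, and let $p_y$ and $p_z$ range over the $E_y$-classes
and the $E_z$-classes. By~(a), the members of $p$ are exactly the sets $F_y\cup F_z$ with
$F_y\in p_y$, $F_z\in p_z$ and $p_y\oplus p_z=p$. For $K\in q$ we have
$F_z\cup K\in p_z\oplus q$ and $F_y\cup K\in p_y\oplus q$. Splitting the sum over $E_x$ into
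the sums over $E_y$ and $E_z$, we get from~(b) that
\[
c_{E_x}(F_y\cup F_z,\,q)=c_{E_y}(F_y,\,p_z\oplus q)+c_{E_z}(F_z,\,p_y\oplus q).
\]
Once $p_y$, $p_z$ and $q$ are fixed, the first term depends only on $F_y$ and the second
only on $F_z$. Therefore
\begin{equation}\label{eq:rec}
M_x[p,q]=\max_{p_y\oplus p_z=p}
\Bigl(M_y[p_y,\;p_z\oplus q]+M_z[p_z,\;p_y\oplus q]\Bigr).
\end{equation}

\paragraph{Running Time.}
By~\eqref{eq:count}, each of the sets $E_x$ and $\co{E_x}$ has at most
$R=(n+1)^{(\delta+3)^{2\tw+2}}$ classes. At each of the $2|E|-1$ nodes, we spend polynomial
time on each of $\Oh{R^2}$ pairs of representatives and on each of at most $R^3$ triples
$(p_y,p_z,q)$. Including the time for Proposition~\ref{prop:branch}, the total is
$n^{2^{\Oh{\tw}}}$. Tracing back the maxima in~\eqref{eq:rec} yields an optimal set $F$. If
the answer is positive, the components of $(N,F)$ form a witnessing outcome.
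\end{proof}

\section{Conclusions and Future Research Directions}

We have shown that one recurrence solves all three welfare problems for score-based SDGs
on networks of bounded treewidth. The entries of the scoring vector and the stability
notion affect only the tables at the leaves.

This makes it easy to vary the model. An \emph{open} scoring vector~\cite{GHKRSS23b} sets
$s(\ell)=s_\delta$ for all integers $\ell>\delta$, so that coalitions of any diameter have
finite welfare. We keep the convention $s(\infty)=-\infty$ for disconnected coalitions.
Ganian et al.\ extend their algorithms for \DGIR and \DGNS to open vectors by bounding the
diameter of stable coalitions. They have no such bound for \DGWF and leave that case
unresolved. Our proof does not require one.

\begin{theorem}\label{thm:open}
Theorem~\ref{thm:main} also holds for every fixed open scoring vector, with
$s(\infty)=-\infty$.
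\end{theorem}

\begin{proof}
The only properties of $s$ that we used are that its values lie in $\Z\cup\{-\infty\}$, that
it is constant on the integers greater than $\delta$, and that $s(\infty)=-\infty$.
\end{proof}

For \DGWF, the result also holds under the alternative convention $s(\infty)=s_\delta$. If
$s_\delta\ge0$, then the grand coalition is optimal. If $s_\delta<0$, then splitting a
disconnected coalition into its components increases welfare, so the two conventions
give the same optimum.

Our argument does not decide the structural question from~\cite{GHKRSS23b} of whether
welfare-maximizing coalitions have bounded diameter for open vectors with a negative
entry. Nor does it decide whether the three problems are fixed-parameter tractable with
respect to treewidth for every scoring vector. A first step towards the latter would be to
determine whether the exponent of $n$ in Theorem~\ref{thm:main} can be made polynomial in
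the treewidth.

\end{document}
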